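\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Set}{\mathsf{Set}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\dep}{\mathsf{depth}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\one}{\mathbf{1}}

\title{A Dichotomy for Terminating Left Kan Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a functor $F$ between finitely presented categories \emph{terminating} if left Kan extension along $F$ takes finite set-valued functors to finite ones. We prove a dichotomy for source categories that are free on a finite quiver. If no two cycles of the quiver share a vertex, then $F$ is terminating as soon as its extension of one explicit input is finite. In that case the parallel chase halts in a number of rounds independent of the input, and for fixed $F$ the extension has linear size and can be computed in almost linear time and in $\NC^2$. If two cycles share a vertex, then every computable function is eventually exceeded by the worst-case output size of some terminating $F$, and termination is $\Pi^0_2$-complete. For finitely presented sources with equations, we characterize those that admit a single test input and prove the same upper bounds for all of them. We also show that, out of any finitely presented source, the terminating extensions either all have linear size or have no common computable size bound.
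\end{abstract}

\noindent\textbf{Keywords:} Computational category theory $\cdot$ Left Kan extensions $\cdot$ Chase termination $\cdot$ Data migration $\cdot$ Critical instances $\cdot$ Finite semigroups

\section{Introduction}

\emph{Left Kan extensions} of set-valued functors generalize coset enumeration~\cite{CLW}, and they provide the operation of functorial data migration that merges rows and invents missing ones~\cite{Spivak}. Given a functor $F:C\to D$ between finitely presented categories and a finite instance $I:C\to\Set$, the extension $\Sigma_F I:D\to\Set$ may be infinite. Meyers, Spivak and Wisnesky~\cite{MSW} showed that a parallel form of the database-theoretic \emph{chase} computes $\Sigma_F I$ whenever it is finite, and they found that algorithm to be fast in experiments.

This paper is about guarantees. We call $F$ \emph{terminating} if $\Sigma_F I$ is finite for every finite $I$. We ask how termination can be recognized, and how expensive a terminating extension can be. When $C$ has no equations, both answers depend only on whether two cycles of $C$ meet.

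\subsection{Motivation}

A migration $F$ is written once and then run on inputs that its author has never seen. The author would like to test it on a small input and conclude that it will halt quickly on all others. If $C$ has finitely many morphisms this is easy: the representable instances are finite, and it suffices to test those. But a single self-referencing foreign key, such as the manager of an employee, makes $C$ infinite. Acyclicity criteria for the chase, which are the tool suggested in~\cite{MSW}, do not help once $D$ has a cycle, because the axioms that make the edges of that cycle total trigger one another.

Our results say that with the one foreign key \textsf{manager}, a test on two rows suffices, whatever the target schema. With two unconstrained foreign keys \textsf{manager} and \textsf{mentor}, no finite test suffices, and a terminating migration can have an output larger than any prescribed computable function of its input size.

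\subsection{Related Work}

The procedures of~\cite{CLW,BLW,MSW} are proved to halt when their output is finite, with no bound on when they do so. Spivak and Wisnesky~\cite{SW} implement $\Sigma_F$ by relational queries when $F$ is a discrete opfibration. We place no restriction on $F$ or $D$ beyond finite presentation. Three other lines of work are close to ours.
\begin{enumerate}
\item \emph{Critical instances.} Marnette~\cite{Marnette} showed that the Skolem chase of a set of tuple-generating dependencies halts on all inputs if it halts on one critical input, and that it then runs in polynomial time. This is the model for our upper bounds. His argument uses the fact that homomorphisms preserve the depth of Skolem terms, which fails when equations can merge a deep term with a shallow one. For dependencies with equality there are sufficient conditions for termination, such as weak acyclicity~\cite{FKMP} and those of~\cite{CU}.
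\item \emph{Hardness of termination.} Rule sets with a terminating standard chase express all decidable homomorphism-closed queries~\cite{BCKRT}, and termination of equality saturation on all input terms is $\Pi^0_2$-complete~\cite{SWZ}. Those constructions use rules that create elements only when a pattern is matched. A left Kan extension has only total unary functions and unconditional equations, so a different mechanism is needed.
\item \emph{Finite semigroups.} We borrow idempotent powers, the stability argument for finite semigroups, and the identity that defines local groups~\cite{RS}. Morphisms whose idempotents have local groups as preimages are related to the radical of a semigroup algebra~\cite{AMSV}, and our main upper bound is in the spirit of Nakayama's lemma. Our lower bounds use a Toeplitz sequence~\cite{JK}, in the role that aperiodicity plays in tiling problems~\cite{Berger}, together with a set-valued version of the Rees construction of a filtered module.
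\end{enumerate}

\subsection{Contributions}

All source and target categories below are finitely presented. We:
\begin{itemize}
\item attach a finite test instance $K$ to each finite congruence on $C$, determine exactly the finite $I$ for which finiteness of $\Sigma_FK$ always implies finiteness of $\Sigma_FI$, and prove that when $\Sigma_FK$ is finite the parallel chase halts on all of these $I$ in a constant number of rounds (Theorem~\ref{thm:test}); and,
\item characterize the sources that have a critical instance, and show that each fixed terminating extension out of such a source takes a constant number of rounds, has linear size, and is computable in almost linear time and in $\NC^2$ (Theorem~\ref{thm:critical}); and,
\item prove that, out of any source, either every terminating extension has linear size, or the terminating extensions have no common computable size bound and termination is $\Pi^0_2$-complete (Theorem~\ref{thm:gap}); and,
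\item show that a source without equations has a critical instance if no two of its cycles meet, and otherwise falls under the second alternative (Theorem~\ref{thm:dichotomy}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:review} fixes notation and states the result of~\cite{MSW} that we use. Section~\ref{sec:test} gives a running example and defines test instances. Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:lower} the lower bounds and the dichotomy. Section~\ref{sec:conclusion} says what remains open.

\subsection{Review of Left Kan Extensions and the Parallel Chase}\label{sec:review}

A \emph{schema} is a category given by a finite quiver and finitely many equations between parallel paths. We compose paths from left to right. A functor $F:C\to D$ between schemas is given by sending objects to objects and edges to paths. When $F$ is the input to a decision problem, we require the images of the equations of $C$ to be listed among those of $D$.

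An \emph{instance} is a functor $I:C\to\Set$. Its \emph{rows} are the elements of the sets $I(c)$, and $|I|$ is their total number. We write $iu$ for the result of applying the path $u$ to the row $i$. The left Kan extension $\Sigma_F$ is the left adjoint of precomposition $\Delta_F$. Explicitly,
\begin{equation}\label{eq:coend}
(\Sigma_FI)(o)=\Bigl(\coprod_{c}I(c)\times D(Fc,o)\Bigr)\Big/\,(if,d)\sim(i,F(f)d),
\end{equation}
and the unit $\eta$ sends $i$ to the class of $(i,1)$. We call the rows $\eta(i)$ \emph{input rows}. Every row of $\Sigma_FI$ has the form $\eta(i)d$.

\begin{definition}[\cite{MSW}]
The \emph{parallel chase} builds states $J_0(I),J_1(I),\dots$, each consisting of a set for every object of $D$ and a partial function for every edge. The state $J_0(I)$ has one row $\eta(i)$ for each row of $I$, and all of its functions are empty. A \emph{round} first gives a fresh value to every edge at every existing row where it is undefined. It then merges rows, as little as possible, until the edges are single-valued and the following hold whenever both sides are defined:
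\begin{itemize}
\item $jd=jd'$, for each row $j$ and equation $d=d'$ of $D$;
\item $\eta(if)=\eta(i)F(f)$, for each row $i$ of $I$ and edge $f$ of $C$.
\end{itemize}
The chase \emph{halts} after the first round that leaves all edges total. Later states are taken to be equal to the final one.
\end{definition}

Thus a round includes complete saturation under equality. Equalities that hold in $J_r(I)$ persist in later states. Every row of $J_r(I)$ is reachable from an input row, and $\eta(i)d$ is defined in $J_r(I)$ whenever $d$ has length at most $r$.

\begin{proposition}[\cite{MSW}, Sections 3 and 4]\label{prop:msw}
For finite $I$, the parallel chase halts if and only if $\Sigma_FI$ is finite, and its final state is then $\Sigma_FI$.
\end{proposition}

\begin{definition}
A finite instance $K$ of $C$ is \emph{critical} if every functor $F$ from $C$ to a schema with $\Sigma_FK$ finite is terminating. The \emph{growth} of a terminating $F$ is
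$\gamma_F(n)=\max\{|\Sigma_FI| : |I|\le n\}$.
\end{definition}

\section{Test Instances for Left Kan Extensions}\label{sec:test}

In this section we define a family of small instances on which a migration can be tested, and for each of them the class of inputs for which the test will turn out to be conclusive.

\subsection{Running Example}\label{sec:example}

Let $C$ have one object and one loop $m$, read as ``manager''. Let $D$ add a loop $n$ and the equation $mn=1$, and let $F$ be the inclusion. Both categories are infinite.

In $\Sigma_FI$ the function $m$ is injective. If $I$ is finite, $m$ therefore permutes the input rows, and $n$ acts on them as its inverse. So $F$ is terminating: it winds each chain of command around the cycle in which it ends. The argument uses the finiteness of $I$, and no single path of $C$ computes $n$ on all finite inputs. The next definition supplies an operation that does.

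\subsection{Iterated Paths}

A function $u$ from a finite set to itself has a unique idempotent positive power $u^\omega=u^N$. Put $u^-=u^{2N-1}$. This does not depend on the choice of $N$, and $u^-u=u^\omega$.

\begin{definition}
The \emph{terms} of $C$ are obtained from its paths by composition and by forming $u^-:c\to c$ from a term $u:c\to c$. We abbreviate $u^-u$ to $u^\omega$.
\end{definition}

Terms act on every finite instance. On any one finite instance, each term acts in the same way as some path. Applying this to a disjoint union, we can choose one path that works for two finite instances at once.

\subsection{Test Instances and the Instances They Govern}

A congruence $\equiv$ on $C$ is \emph{finite} if $C/{\equiv}$ has finitely many morphisms.

\begin{definition}\label{def:govern}
The \emph{test instance} of a finite congruence $\equiv$ is
\[
K_\equiv(c')=\coprod_c C(c,c')/{\equiv},
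\]
with paths acting by composition. A finite instance $I$ is \emph{governed} by $\equiv$ if, for all paths $u,v:c\to c$ with $u\equiv v$,
\begin{equation}\label{eq:govern}
(u^\omega\,v\,u^\omega)^\omega=u^\omega\quad\text{on }I(c).
\end{equation}
\end{definition}

Equation~\eqref{eq:govern} says that $vu^\omega$ permutes the rows that are periodic under $u$.

Two parallel paths are congruent exactly when they agree on $K_\equiv$. We use this to extend $\equiv$ to parallel terms. If $I$ is governed by $\equiv$, then \eqref{eq:govern} holds for all \emph{terms} $u\equiv v:c\to c$, since we may replace $u$ and $v$ by paths that agree with them on both $I$ and $K_\equiv$.

\begin{example}\label{ex:basic}
On the free category $\free(Q)$ of a finite quiver with $k$ vertices, let $\equiv_0$ identify any two parallel non-empty paths. Its test instance $K_0$ has at most $k^2+k$ rows. In the running example $K_0$ has two rows: a worker, and a boss who manages both of them.
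\end{example}

\section{Chases That Halt in a Constant Number of Rounds}\label{sec:upper}

In this section we show that one successful test bounds the chase on every input that the test governs.

\subsection{Summary of New Results}

\begin{theorem}\label{thm:test}
Let $\equiv$ be a finite congruence on a schema $C$, and let $K=K_\equiv$.
\begin{enumerate}
\item Let $F:C\to D$ be a functor between schemas with $\Sigma_FK$ finite. There is a number $r$ such that, on every finite instance $I$ governed by $\equiv$, the parallel chase halts within $r$ rounds. Moreover $|\Sigma_FI|\le|\Sigma_FK|\cdot|I|$ for these $I$.
\item If a finite instance $I$ is not governed by $\equiv$, there is a functor $F$ from $C$ to a schema with $\Sigma_FK$ finite and $\Sigma_FI$ infinite.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:critical}
A schema $C$ has a critical instance if and only if some finite congruence governs all of its finite instances. In that case, for each terminating $F$ out of $C$:
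\begin{enumerate}
\item the parallel chase halts on all finite inputs within a number of rounds depending only on $F$;
\item $\gamma_F(n)=O(n)$;
\item the map $I\mapsto\Sigma_FI$ is computable in time $O(n\,\alpha(n))$, and also in $\NC^2$.
\end{enumerate}
Here $n=|I|$, $\alpha$ is the inverse Ackermann function, and time is measured on a random access machine.
\end{theorem}

\subsection{Uniform Equality}

Fix $F$ and $\equiv$ as in part 1 of Theorem~\ref{thm:test}. We collect the facts that the chase establishes at a stage independent of its input.

\begin{definition}
An \emph{expression} from $c\in C$ to $o\in D$ is a pair $w\otimes d$, where $w:c\to c'$ is a term and $d:Fc'\to o$ is a path. Its \emph{value} at a row $i\in I(c)$ is $\eta(iw)d$. Two expressions from $c$ to $o$ are \emph{uniformly equal} if there is an $r$ such that, for every governed $I$ and every $i\in I(c)$, their values at $i$ are defined and equal in $J_r(I)$. Let $B$ be the set of expressions modulo uniform equality.
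\end{definition}

Terms act on $B$ from the left and paths of $D$ from the right, whenever the endpoints match:
\[
w'(w\otimes d)d'=w'w\otimes dd'.
\]
These actions respect uniform equality, and terms that agree on all governed instances act in the same way. We write $\one_c$ for $1_c\otimes1_{Fc}$.

By the definition of a round, $wf\otimes d=w\otimes F(f)d$ in $B$ for each edge $f$ of $C$. Also $w\otimes d=w\otimes d'$ whenever $d=d'$ in $D$. Indeed, a derivation of $d=d'$ involves finitely many paths, and each of its steps holds in $J_r(I)$ once $r$ exceeds all their lengths.

The next lemma is where saturation is used. It follows a chain of unbounded length inside a single state.

\begin{lemma}\label{lem:omega}
Let $b\in B$. If $b=u\,b\,d$ for a term $u:c\to c$ and a possibly empty path $d$, then $b=u^\omega b$.
\end{lemma}
\begin{proof}
Fix an expression representing $b$, and write $\beta(i)$ for its value at $i$. By hypothesis there is an $r$ such that $\beta(i)=\beta(iu)\,d$ in $J_r(I)$, with both sides defined, for every governed $I$ and every $i\in I(c)$. By induction, $\beta(i)=\beta(iu^N)\,d^N$ holds in the same state $J_r(I)$ for all $N$. Given $I$, choose $N$ with $u^N=u^\omega$ on $I(c)$. Then in $J_r(I)$,
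\[
\beta(iu^\omega)=\beta(iu^{2N})\,d^N=\beta(iu^N)\,d^N=\beta(i).
\]
The number $r$ does not depend on $I$, as required.
\end{proof}

Let $\approx$ be the least equivalence relation on $B$ such that $ub\approx vb$ for all $b\in B$ and all terms $u\equiv v$. Related elements have the same endpoints.

\begin{lemma}\label{lem:classes}
The relation $\approx$ has at most $|\Sigma_FK|$ classes, and each of them contains an element $1_c\otimes d$.
\end{lemma}
\begin{proof}
Send the pair $([u],d)$ of formula~\eqref{eq:coend} for $\Sigma_FK$ to the class of $u\otimes d$. The result does not depend on the path $u$ representing $[u]$, by the definition of $\approx$. It respects the equations of $D$ and the identifications in~\eqref{eq:coend}, by the remarks before Lemma~\ref{lem:omega}. The map is onto because every term is congruent to a path. Finally, $u\otimes d=1_c\otimes F(u)d$ for a path $u$.
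\end{proof}

\subsection{Finite Generation}

Choose a set $X\subseteq B$ with one element $1_c\otimes d$ from each $\approx$-class. The elements $\one_c$ lie in different classes, so we may assume that they all belong to $X$. By Lemma~\ref{lem:classes}, $|X|\le|\Sigma_FK|$.

\begin{proposition}\label{prop:table}
For each $x\in X$ and each edge $y$ of $D$ starting at the target of $x$, there are a term $w_{x,y}$ and an element $x_y\in X$ such that
\begin{equation}\label{eq:table}
x\,y=w_{x,y}\,x_y\quad\text{in }B.
\end{equation}
\end{proposition}
\begin{proof}
Let $G=\{wx : w\text{ a term},\ x\in X\}$. Call an element $xy$, with $x\in X$ and $y$ an edge, \emph{bad} if it is not in $G$. We must show that there are no bad elements.

\emph{Step 1: every $b\notin G$ has the form $w\,p\,d$ with $p$ bad.}
Since $X$ contains the elements $\one_c$, we can write $b=wxd$ with $x\in X$. Do so with $d$ as short as possible. As $b\notin G$, we have $d=yd'$ for an edge $y$. If $xy=w'x'$ with $x'\in X$, then $b=ww'x'd'$ has a shorter path. So $xy$ is bad.

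Now suppose that bad elements exist. There are finitely many. Preorder them by putting $p\le p'$ when $p=wp'd$ for some term $w$ and path $d$, and choose a maximal one $p$, so that $p\le p'$ implies $p'\le p$. Let
\[
O=\{b\in B : p=zb\text{ for some term }z\}.
\]
Then $p\in O$. Also $O\cap G=\varnothing$, because $G$ is closed under the action of terms and $p\notin G$.

\emph{Step 2: every $b\in O$ has the form $z'p$ for a term $z'$.}
Let $p=zb$. By Step 1, $b=wp'd$ with $p'$ bad. Then $p=zwp'd$, so maximality gives $p'=w'pd'$ for some $w'$ and $d'$. Hence
\[
b=ww'\,p\,d'd=(ww'z)\,b\,(d'd).
\]
By Lemma~\ref{lem:omega},
\[
b=(ww'z)^\omega b=(ww'z)^-\,ww'\,zb=(ww'z)^-ww'\,p .
\]

\emph{Step 3: $O$ is a union of $\approx$-classes.}
Let $u\equiv v$ and $ub\in O$, say $p=z_1ub$. We show that $vb\in O$. Clearly $b\in O$, so Step 2 gives $b=z'p=zub$, where $z=z'z_1$. Put $e=(zu)^\omega$. Lemma~\ref{lem:omega}, with the empty path, gives $b=eb$. Since $zu\equiv zv$, equation~\eqref{eq:govern} gives $(e\,zv\,e)^\omega=e$ on every governed instance. Therefore
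\[
b=eb=(ezve)^\omega b=(ezve)^-\,ezv\,eb=(ezve)^-ez\,(vb).
\]
Substituting this in $p=z_1ub$ shows that $vb\in O$.

By Step 3, the element of $X$ in the class of $p$ belongs to $O$. It also belongs to $G$, which is a contradiction.
\end{proof}

\begin{example}
In the running example $\Sigma_FK_0$ has one row, so $X=\{\one\}$. The equation $mn=1$ gives $\one=m\,\one\,n$, and Lemma~\ref{lem:omega} turns this into $\one=m^\omega\one$. The equations~\eqref{eq:table} are
\[
\one\,m=m\,\one,\qquad \one\,n=m^-m\,\one\,n=m^-\one .
\]
\end{example}

The converse direction is a direct construction.

\begin{lemma}\label{lem:converse}
Let $K'$ be a finite instance on which $\equiv$-congruent paths agree, and let $I$ be a finite instance not governed by $\equiv$. Then there is a functor $F'$ from $C$ to a schema with $\Sigma_{F'}K'$ finite and $\Sigma_{F'}I$ infinite.
\end{lemma}
\begin{proof}
Take $u\equiv v:c\to c$ violating~\eqref{eq:govern} on $I$. Let $e$ and $f$ be paths that agree with $u^\omega$ and $(u^\omega vu^\omega)^\omega$ respectively, on both $I$ and $K'$. On both instances they are idempotent and satisfy $ef=fe=f$. On $K'$ they are equal. On $I$ the image of $f$ is strictly smaller than that of $e$, since equal images would give $e=ef=f$.

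Extend $C$ by an object $o$, an edge $g:c\to o$, a loop $y$ at $o$, and the equations
\[
eg=g,\qquad fgy=fg .
\]
Let $F'$ be the inclusion. For $H\in\{I,K'\}$, the instance $\Sigma_{F'}H$ agrees with $H$ on $C$. At $o$ it has one component for each row $h$ in the image of $e$. This component is a single fixed point of $y$ if $h$ is in the image of $f$, and otherwise it is the infinite ray $hg,hgy,hgy^2,\dots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Represent each $x\in X$ by an expression $1_c\otimes d_x$, with $d_x$ empty when $x=\one_c$. Choose $r\ge1$ so large that the finitely many uniform equalities~\eqref{eq:table} hold at stage $r$, and that each $d_x$ has length at most $r$. Let $I$ be governed, and consider the rows $\eta(i)d_x$ of $J_r(I)$. They include the input rows. By~\eqref{eq:table}, every edge is defined on those of them at its source and sends them to rows of the same form. As every row is reachable from an input row, there are no other rows. So all edges are total, the chase has halted, and $|\Sigma_FI|\le|X|\cdot|I|$. This proves part~1. Part~2 is Lemma~\ref{lem:converse} with $K'=K$.
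\end{proof}

\subsection{An Almost Linear Algorithm}

For a fixed $F$, the equations~\eqref{eq:table} form a finite table that can be built into a program. Given a governed instance $I$, the program does the following.
\begin{enumerate}
\item Evaluate each term $w_{x,y}$ on all rows of $I$.
\item Form a structure $A$ with a row $(i,x)$ at $o$ for each $x\in X$ from $c$ to $o$ and each $i\in I(c)$. Let the edges of $D$ act by the total functions $(i,x)y=(iw_{x,y},x_y)$.
\item Output the quotient $\bar A$ of $A$ by the least congruence that identifies
\begin{itemize}
\item $ad$ with $ad'$, for each row $a$ and equation $d=d'$ of $D$;
\item $(if,\one)$ with $(i,\one)F(f)$, for each row $i$ and edge $f$ of $C$;
\item $(i,x)$ with $(i,\one)d_x$.
\end{itemize}
\end{enumerate}

\begin{proposition}\label{prop:algorithm}
Under the hypotheses of Theorem~\ref{thm:test}(1), $\bar A\cong\Sigma_FI$. For fixed $F$ and $\equiv$, this instance can be computed in time $O(n\,\alpha(n))$, and in $\NC^2$.
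\end{proposition}
\begin{proof}
By~\eqref{eq:table}, the map $(i,x)\mapsto\eta(i)d_x$ commutes with all edges. It respects the three kinds of identification, so it induces $\phi:\bar A\to\Sigma_FI$. The first two kinds make $\bar A$ an instance of $D$ and make $i\mapsto(i,\one)$ a morphism $I\to\Delta_F\bar A$. This gives $\psi:\Sigma_FI\to\bar A$, and $\psi$ followed by $\phi$ is the identity by the universal property. The third kind makes $\psi$ surjective. Hence $\psi$ is an isomorphism.

To evaluate $u^-$, suppose that the row $i$ first reaches a cycle of $u$ after $h$ steps, at the row $i'$. Then $iu^-$ is the row $h+1$ steps before $i'$ on that cycle. So each fixed term can be evaluated on all rows in linear time, and also in logarithmic space.

The structure $A$ and the list of pairs to be identified have size $O(n)$. Because the edges are total and unary, the least congruence can be found by the Hopcroft--Karp procedure~\cite{HK}: take a pair from the list, and if its members are in different classes, unite the classes and append the image of the pair under each edge. There are $O(n)$ unions and hence $O(n)$ pairs in all, so the time is $O(n\,\alpha(n))$ by~\cite{Tarjan}.

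For the parallel bound, the least congruence is the equivalence relation generated by all pairs $(ad,a'd)$ with $(a,a')$ listed and $d$ a path; compare~\cite{BS}. It is obtained from one reachability computation in $A\times A$ and one in $A$, and reachability is in $\NC^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
If $\equiv$ governs all finite instances, then $K_\equiv$ is critical and the three bounds hold, by Theorem~\ref{thm:test} and Proposition~\ref{prop:algorithm}. Conversely, let $K'$ be critical, and let $\equiv$ identify parallel paths that agree on $K'$. This congruence is finite, and by Lemma~\ref{lem:converse} it governs every finite instance.
\end{proof}

\subsection{Sources with a Critical Instance}

\begin{definition}
A finite quiver is \emph{branched} if two different simple directed cycles share a vertex. Equivalently, some vertex has two outgoing edges that both lie on cycles.
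\end{definition}

\begin{corollary}\label{cor:examples}
The following schemas have critical instances: finite categories, groupoids, commutative monoids, and all schemas whose quiver is not branched, whatever their equations.
\end{corollary}
\begin{proof}
For a finite category, let $\equiv$ be equality. For a groupoid, identify all parallel paths; both sides of~\eqref{eq:govern} are then the identity.

For a commutative monoid, take the congruence generated by the pairs $u\equiv u^2$. It is finite, since the quotient is a finitely generated semilattice. On a finite instance, $u\mapsto u^\omega$ is a homomorphism that identifies $u$ with $u^2$. So $u\equiv v$ implies $u^\omega=v^\omega$, and \eqref{eq:govern} follows.

If $Q$ is not branched, the closed paths at each vertex are powers of a single path. Two $\equiv_0$-congruent closed paths are therefore both empty or both positive powers of one path, and \eqref{eq:govern} holds on every finite instance. Thus $K_0$ is critical for $\free(Q)$.

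Now let $\pi:\free(Q)\to C$ impose equations. The instance $\Sigma_\pi K_0$ is a quotient of $K_0$, and we claim that it is critical for $C$. If $\Sigma_F\Sigma_\pi K_0$ is finite, then $F\circ\pi$ is terminating. So is $F$, because $\Sigma_\pi\Delta_\pi I\cong I$ for every instance $I$ of $C$.
\end{proof}

For other sources, Theorem~\ref{thm:test} still applies to suitable data. Call an instance \emph{hierarchical} if any row fixed by one non-empty closed path is fixed by every closed path at its object. For example, the \textsf{manager} and \textsf{mentor} links may form any directed acyclic graph, completed by making each person at the top their own manager and mentor.

\begin{corollary}\label{cor:hierarchical}
For any schema $C$ and any terminating $F$ out of $C$, the bounds of Theorem~\ref{thm:critical} hold on finite hierarchical inputs.
\end{corollary}
\begin{proof}
Let $\pi:\free(Q)\to C$ be the quotient functor. Each $\Sigma_\pi I$ is a quotient of $I$, so $F\circ\pi$ is terminating. The chase does not consult the equations of the source, so we may replace $F$ by $F\circ\pi$. If $u$ and $v$ are non-empty closed paths at $c$, then on a hierarchical instance $v$ fixes every row in the image of $u^\omega$. Hence $u^\omega vu^\omega=u^\omega$, and the instance is governed by $\equiv_0$. Apply Theorem~\ref{thm:test} and Proposition~\ref{prop:algorithm}.
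\end{proof}

\section{Terminating Extensions of Arbitrary Growth}\label{sec:lower}

In this section we first build, out of the free category on any branched quiver, a terminating extension whose rows can lie arbitrarily far from the input. We then show that any extension with this property, out of any source, can be converted into one with arbitrarily large output.

\subsection{Depth and Schemas with Zero}

\begin{definition}
The \emph{depth} of a row $j$ of $\Sigma_FI$ is the least length of a path $d$ with $j=\eta(i)d$ for some $i$. A terminating $F$ has \emph{unbounded depth} if these numbers are unbounded as $I$ ranges over the finite instances.
\end{definition}

A terminating $F$ of bounded depth has $\gamma_F(n)=O(n)$, since $D$ has finitely many paths of each length.

To present a schema \emph{with zero}, we list objects, edges and equations, and tacitly add an object $\bullet$, edges $\epsilon_o:o\to\bullet$ and $\zeta_o:\bullet\to o$ for each listed object $o$, and the equations
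\[
\zeta_o\epsilon_o=1,\qquad f\epsilon_{o'}=\epsilon_o,\qquad \zeta_of=\zeta_{o'}\qquad(f:o\to o'\text{ a listed edge}).
\]
These make $\bullet$ initial and terminal. Parallel paths through $\bullet$ are therefore equal, and we write them all as $0$.

A row is \emph{null} if it is a value of such a path. Edges send null rows to null rows, and loops fix them. A left Kan extension of a finite instance has finitely many null rows, since each has the form $\eta(i)0$. Any family of pointed sets and pointed maps that satisfies the listed equations, with $0$ read as the constant map to the base point $*$, defines an instance.

\subsection{A Terminating Extension of Unbounded Depth}

\begin{proposition}\label{prop:ternary}
If $Q$ is branched, there is a terminating functor out of $\free(Q)$ of unbounded depth.
\end{proposition}
\begin{proof}
Let $D$ be the schema with zero that has one listed object $o$, loops $a,\bar a,p,q$, and equations
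\begin{equation}\label{eq:ternary}
a\bar a=\bar aa=1,\qquad qa=a^3q,\qquad qp=pq,\qquad ap\bar a\,q=q,\qquad \bar apa\,q=0 .
\end{equation}
Let $v$ be a vertex of $Q$ with two outgoing edges $e_1,e_2$ that lie on cycles. Let $F$ send the vertices from which $v$ is reachable to $o$, and the others to $\bullet$. No edge leads from the second group to the first. Put $F(e_1)=a$ and $F(e_2)=p$, send edges from the first group to the second to $\epsilon_o$, and send all other edges to identities.

\emph{$F$ is terminating.} Let $I$ be finite and $J=\Sigma_FI$. Let $Y_0\subseteq J(o)$ be the finite set of input rows and null rows. A shortest path to $v$ uses neither $e_1$ nor $e_2$, so each input row in $J(o)$ equals $\eta(i)$ for some $i\in I(v)$. As $\eta(i)a=\eta(ie_1)$ and $\eta(i)p=\eta(ie_2)$, the set $Y_0$ is closed under $a$ and $p$.

Put $Y_k=Y_0q^k$. The equations $qa=a^3q$ and $qp=pq$ show by induction that each $Y_k$ is closed under $a$ and $p$. Since $a$ is injective and $Y_k$ is finite, $a$ permutes $Y_k$, so $Y_k$ is also closed under $\bar a$. It follows that $J(o)=\bigcup_kY_k$.

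The sizes $|Y_k|$ do not increase, so $q$ is injective on some $Y_k$. The equation $ap\bar a\,q=q$ then shows that $ap\bar a$, and hence $p$, is the identity on $Y_k$. So for $j\in Y_k$ the row $jq=j\,\bar apa\,q$ is null. Thus $Y_l$ consists of null rows for all $l>k$, and $J$ is finite.

\emph{$F$ has unbounded depth.} Fix $k$, and consider the pointed set
\[
Z=\{*\}\sqcup\coprod_{l=0}^k\mathbb Z/3^l .
\]
Let $a$ add $1$ and $\bar a$ subtract $1$ within each summand. Let $p$ fix a residue if it is non-zero and its lowest non-zero ternary digit is $1$, and send it to $*$ otherwise. For $l\ge1$, let $q$ send $3m\in\mathbb Z/3^l$ to $m\in\mathbb Z/3^{l-1}$. Let $q$ send everything else to $*$.

The equations $a\bar a=\bar aa=1$ are clear. In each of the other equations of~\eqref{eq:ternary}, both sides have value $*$ except possibly at the residues $3m$ with $l\ge1$. There the equations hold because $3m+3=3(m+1)$, because $p$ fixes $3m$ exactly when it fixes $m$, and because $3m+1$ and $3m-1$ have last digits $1$ and $2$. So $Z$ is an instance of $D$.

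The base points and the summand $\mathbb Z/3^k$ form a finite subinstance $I$ of $\Delta_FZ$, and its inclusion induces a morphism $\Sigma_FI\to Z$. If $i\in I(v)$ is the residue $0$, this morphism sends $\eta(i)q^k$ to the summand $l=0$. Any path to that summand from $I$ uses $q$ exactly $k$ times. So $\eta(i)q^k$ has depth $k$.
\end{proof}

\subsection{From Depth to Size}

Fix any schema $C$ and a terminating $F:C\to D$. We will attach to each row $j$ of $\Sigma_FI$ the history of a Turing machine, and use the depth of $j$ to decide where that history is cut off.

Let $\mathcal M$ be a deterministic machine with a one-way infinite tape and a distinguished state, which runs forever when started on a blank tape. Let $c_n$ list the first $n+2$ cells at time $n$, with the state recorded in the scanned cell. The \emph{history} of $\mathcal M$ is the infinite word
\[
\xi=\xi_0\xi_1\xi_2\cdots=\#c_0\#c_1\#c_2\#\cdots
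\]
over a finite alphabet $\Gamma$. There is a function $\rho$ from $\Gamma^3$ to non-empty words such that
\[
\xi=\xi_0\xi_1\xi_2\xi_3\;\rho(\xi_0\xi_1\xi_2)\,\rho(\xi_1\xi_2\xi_3)\,\rho(\xi_2\xi_3\xi_4)\cdots .
\]
Namely, $\rho(x_1x_2x_3)$ is a blank followed by $\#$ if $x_2=\#$, and otherwise it is the next content of the middle cell.

For $t\ge2$, let $m(t)$ be the position at which the block $\rho(\xi_{t-2}\xi_{t-1}\xi_t)$ begins, and put $m(0)=m(1)=m(2)=4$. Then $m(t)>t$ for all $t$.

Call a letter \emph{marked} if it records the distinguished state. Let $t_0<t_1<\cdots$ be the marked positions of $\xi$, with $t_k=\infty$ if there are at most $k$ of them. Let $\ell(t)$ be the number of marked positions before $t$.

\begin{definition}
The schema with zero $E_{\mathcal M}$ has the following listed data.
\begin{itemize}
\item Disjoint copies of $C$ and $D$, edges $\eta_c:c\to Fc$, and equations $f\eta_{c'}=\eta_cF(f)$ for the edges $f:c\to c'$ of $C$. This is the cograph of $F$ used in~\cite{MSW}.
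\item An object $T$, an edge $\kappa_o:o\to T$ for each object $o$ of $D$, a loop $\tau$ at $T$, and a loop $\tilde y$ at $T$ for each edge $y:o\to o'$ of $D$, with equations
\begin{gather}
\kappa_o\tilde y=y\,\kappa_{o'}\tau,\qquad \kappa_{o''}\tilde y=0\ \ (o''\ne o),\qquad \tau\tilde y=\tilde y\tau,\label{eq:rees}\\
\eta_c\,\kappa_{Fc}=0.\label{eq:kill}
\end{gather}
\item An object $W$, an edge $\iota_o:o\to W$ for each object $o$ of $D$, and loops at $W$ named $s$, $\mu$ and $x$ for each $x\in\Gamma$. For a path $d$ into $W$, the phrase ``$d$ \emph{reads} $x$'' stands for the equations $dx=d$ and $dx'=0$ for all letters $x'\ne x$. We impose
\begin{equation}\label{eq:seed}
\iota_os^t\text{ reads }\xi_t\quad(0\le t\le3),\qquad \iota_os^t\mu=\iota_os^4\quad(0\le t\le2).
\end{equation}
For each triple of letters, with $\nu=x_1\,s\,x_2\,s\,x_3$ and $\rho(x_1x_2x_3)=z_0\cdots z_{l-1}$, we impose
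\begin{equation}\label{eq:step}
\nu\mu s^{l'}\text{ reads }z_{l'}\quad(0\le l'<l),\qquad \nu s\mu=\nu\mu s^l .
\end{equation}
\item Edges $h:W\to T$ and $\sigma:T\to W$, with equations
\begin{equation}\label{eq:link}
\iota_oh=\kappa_o,\qquad xsh=xh\ \ (x\text{ unmarked}),\qquad xsh=xh\tau,\ \ xh\sigma=x\ \ (x\text{ marked}).
\end{equation}
\end{itemize}
Let $F_{\mathcal M}:C\to E_{\mathcal M}$ be the inclusion. Its presentation is computable from $\mathcal M$.
\end{definition}

Informally, $s$ advances along the history, the letters test the current position, and $\mu$ points to the part of the history being written. The edge $h$ counts marks, and $\sigma$ returns from a count to the corresponding mark.

Let $I$ be finite, $J=\Sigma_FI$ and $J'=\Sigma_{F_{\mathcal M}}I$. The cograph equations give a morphism from $J$ to the restriction of $J'$ to $D$, and we use the same name for a row $j$ of $J$ and its image. Put
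\[
[j,k]=j\,\kappa\,\tau^k\in J'(T),\qquad \langle j,t\rangle=j\,\iota\,s^t\in J'(W).
\]

\begin{lemma}\label{lem:action}
In $J'$, besides $[j,k]\tau=[j,k+1]$ and $\langle j,t\rangle s=\langle j,t+1\rangle$, we have:
\begin{enumerate}
\item $[j,k]\tilde y=[jy,k+1]$ if $y$ starts at the object of $j$, and it is null otherwise;
\item $\langle j,t\rangle x=\langle j,t\rangle$ if $x=\xi_t$, and it is null otherwise;
\item $\langle j,t\rangle\mu=\langle j,m(t)\rangle$;
\item $\langle j,t\rangle h=[j,\ell(t)]$;
\item $[j,k]\sigma=\langle j,t_k\rangle$ if $t_k<\infty$.
\end{enumerate}
Moreover, $[j,k]$ is null for $k\ge\dep(j)$.
\end{lemma}
\begin{proof}
Item 1 is immediate from~\eqref{eq:rees}.

For items 2 and 3, we show by induction on $t\ge2$ that item 3 holds at positions up to $t$ and item 2 holds at positions below $m(t)$. The case $t=2$ is~\eqref{eq:seed}. Assume the claim for $t$. Since $t<m(t)$, the path $\nu=\xi_{t-2}\,s\,\xi_{t-1}\,s\,\xi_t$ takes $\langle j,t-2\rangle$ to $\langle j,t\rangle$. Apply~\eqref{eq:step} at the row $\langle j,t-2\rangle$. The first equations give item 2 at positions $m(t),\dots,m(t+1)-1$, and the last gives item 3 at $t+1$.

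Item 4 follows by induction on $t$ from~\eqref{eq:link}, using $\langle j,t+1\rangle=\langle j,t\rangle\,\xi_t\,s$. For item 5, put $x=\xi_{t_k}$. Since $\ell(t_k)=k$, we have
\[
[j,k]\sigma=\langle j,t_k\rangle\,xh\sigma=\langle j,t_k\rangle\,x=\langle j,t_k\rangle .
\]

Finally, let $j=j_0y_1\cdots y_k$, where $j_0$ is an input row of $J$. Then $[j_0,0]$ is null by~\eqref{eq:kill}, and $[j,k]=[j_0,0]\,\tilde y_1\cdots\tilde y_k$ by item 1. So $[j,k]$ is null, and so are its images under powers of $\tau$.
\end{proof}

\begin{lemma}\label{lem:amplify}
If all $t_k$ are finite, then $J'$ is finite. In every case, $|J'|\ge t_{\dep(j)}$ for each row $j$ of $J$.
\end{lemma}
\begin{proof}
Suppose that all $t_k$ are finite. By Lemma~\ref{lem:action}, the images of the rows of $I$ and $J$, the rows $[j,k]$ and $\langle j,t\rangle$, and the null rows together are closed under all edges. So they exhaust $J'$. For $\delta=\dep(j)$, the row $[j,k]$ is null when $k\ge\delta$, and
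\[
\langle j,t\rangle=[j,\delta]\,\sigma\,s^{t-t_\delta}
\]
is null when $t\ge t_\delta$. Since $J$ is finite, so is $J'$.

For the lower bound we construct a model in pointed sets. On $C$ and $D$, take $I$ and $J$ with base points adjoined and with the unit as $\eta_c$. At $T$ and $W$, take a base point together with \emph{formal symbols} $[j,k]$ and $\langle j,t\rangle$ respectively. Put $j\kappa=[j,0]$ and $j\iota=\langle j,0\rangle$. Define the remaining edges by the formulas for $\tau$ and $s$ and by items 1--5 of Lemma~\ref{lem:action}, reading ``null'' as $*$, and put $[j,k]\sigma=*$ if $t_k=\infty$.

Equations~\eqref{eq:rees} and~\eqref{eq:seed} hold by construction. The path $\nu$ in~\eqref{eq:step} sends $\langle j,t-2\rangle$ to $\langle j,t\rangle$ if $x_1x_2x_3=\xi_{t-2}\xi_{t-1}\xi_t$, and to $*$ otherwise. So \eqref{eq:step} holds by the definition of $m$. Equations~\eqref{eq:link} hold by the definition of $\ell$, since a marked position $t$ equals $t_{\ell(t)}$. Only~\eqref{eq:kill} can fail.

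Now consider the base points together with the symbols
\[
[j,k]\ \text{ with }k\ge\dep(j),\qquad \langle j,t\rangle\ \text{ with }t\ge t_{\dep(j)} .
\]
This set is closed under every edge. For $\tilde y$, use $\dep(jy)\le\dep(j)+1$. For $\mu$, use $m(t)>t$. For $h$, note that $t\ge t_\delta$ implies $\ell(t)\ge\delta$. For $\sigma$, note that $k\ge\delta$ implies $t_k\ge t_\delta$. The other edges are clear.

Collapsing this set to the base points preserves the equations already checked and makes~\eqref{eq:kill} true. We obtain an instance of $E_{\mathcal M}$ that contains $I$, and hence receives a morphism from $J'$. This morphism sends each row $\langle j,t\rangle$ to the class of the corresponding symbol. So the rows $\langle j,t\rangle$ with $t<t_{\dep(j)}$ are distinct in $J'$.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:gap}
For every schema $C$, exactly one of the following holds.
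\begin{enumerate}
\item[(a)] Every terminating $F$ out of $C$ has $\gamma_F(n)=O(n)$.
\item[(b)] For every computable $g:\mathbb N\to\mathbb N$, some terminating $F$ out of $C$ has $\gamma_F(n)\ge g(n)$ for all sufficiently large $n$.
\end{enumerate}
Case (b) holds exactly when some terminating functor out of $C$ has unbounded depth. In case (b), deciding whether a given functor out of $C$ is terminating is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
The two cases exclude each other, and (a) holds if every terminating functor out of $C$ has bounded depth. So suppose that $F$ is terminating and has unbounded depth. By Lemma~\ref{lem:amplify}, $F_{\mathcal M}$ is terminating if and only if $\mathcal M$ enters its distinguished state infinitely often. For the ``only if'' direction, if $t_k=\infty$, take an input with a row of depth at least $k$.

Let $\delta(n)$ be the greatest depth of a row of $\Sigma_FI$ with $|I|\le n$, or $0$ if there is no such row. This function is non-decreasing and unbounded. It is computable: list the instances of size at most $n$, and chase each of them using Proposition~\ref{prop:msw}. Hence the finite set $\{n:\delta(n)\le k\}$ can be computed from $k$.

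Given $g$, let $\mathcal M$ do the following for $k=0,1,2,\dots$. It computes $g(n)$ for all $n$ with $\delta(n)\le k$, waits for as many steps as the largest of these values, and then enters its distinguished state once. Then all $t_k$ are finite, and $t_{\delta(n)}\ge g(n)$ for all $n$. So $F_{\mathcal M}$ is terminating, and Lemma~\ref{lem:amplify} gives $\gamma_{F_{\mathcal M}}(n)\ge g(n)$ as soon as $\delta(n)>0$. This proves (b).

By Proposition~\ref{prop:msw}, termination says that for every finite instance there is a round after which the chase halts. This is a $\Pi^0_2$ statement. For hardness, given a program $P$, let $\mathcal M$ run $P$ on the inputs $0,1,2,\dots$ in turn, entering its distinguished state each time a run ends. Then $F_{\mathcal M}$ is terminating exactly when $P$ halts on all inputs, which is a $\Pi^0_2$-complete property~\cite{Soare}.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
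Let $C=\free(Q)$ for a non-empty finite quiver $Q$ with $k$ vertices.
\begin{enumerate}
\item Suppose that $Q$ is not branched. Then the instance $K_0$, which has at most $k^2+k$ rows, is critical. For each terminating $F$ out of $C$, the parallel chase halts in a constant number of rounds, $|\Sigma_FI|\le|\Sigma_FK_0|\cdot|I|$, and $\Sigma_FI$ is computable in time $O(n\,\alpha(n))$ and in $\NC^2$. Termination of functors out of $C$ is $\Sigma^0_1$-complete.
\item Suppose that $Q$ is branched. Then $C$ has no critical instance. For every computable $g$ there is a terminating $F$ out of $C$ whose worst-case output size and worst-case number of rounds, on inputs of size at most $n$, both exceed $g(n)$ for all large $n$. Termination of functors out of $C$ is $\Pi^0_2$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
In case 1, the proof of Corollary~\ref{cor:examples} shows that $\equiv_0$ governs all finite instances. Theorem~\ref{thm:test} and Proposition~\ref{prop:algorithm} give the bounds. Termination is equivalent to the halting of the chase on $K_0$, so it is in $\Sigma^0_1$. For hardness, let $D$ be a finitely presented group, and let $F$ send every edge to the identity. Then $\Sigma_FI$ has one copy of $D$ for each connected component of $I$, so $F$ is terminating exactly when $D$ is finite. Finiteness of finitely presented groups is $\Sigma^0_1$-hard by the Adian--Rabin construction~\cite{Rabin}.

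In case 2, Proposition~\ref{prop:ternary} puts $C$ in case (b) of Theorem~\ref{thm:gap}. By Theorem~\ref{thm:critical} there is then no critical instance. Choose $F$ with $\gamma_F(n)>n^{g(n)+1}$ for large $n$. If its target has $e$ edges, then $r$ rounds produce at most $n(e+1)^r$ rows. So for large $n$, more than $g(n)$ rounds are needed.
\end{proof}

\section{Conclusion: Termination and the Shape of the Source}\label{sec:conclusion}

For a source with a critical instance, a migration that is finite on all finite inputs is automatically fast, and the algorithm of~\cite{MSW} needs no modification to finish in a constant number of rounds. Running it on the critical instance is a sound and complete semi-decision procedure for termination, and its output gives the constant in the size bound when that instance is $K_\equiv$. For a branched source without equations, no sound recursively enumerable criterion accepts all terminating migrations, and no algorithm can be fast on all of them, because their outputs are too large. By Corollary~\ref{cor:hierarchical}, these large outputs require cycles in the data as well as in the schema.

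The results have three limits. The constants depend on $F$, and our proof gives no explicit value for the number of rounds. The time bounds are asymptotic and for fixed $F$; we have not implemented the algorithm. Finally, for sources with equations the classification is incomplete. Theorem~\ref{thm:gap} applies to them, but we do not decide whether a source without a critical instance can fall under its case (a), nor whether that case always forces a constant number of rounds.

\end{document}
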